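# The Cost of Finding a Hidden Order-Preserving Submatrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Dor, Chor, Karp and Yakhini hid an order-preserving submatrix (OPSM) with $s$ columns and about $k$ rows in a random $n$-by-$m$ matrix. They proposed a search over partial models for finding it, and left the analysis open. We give this analysis, together with lower bounds. Let $r^*=\log(n/k^2)/\log s$. We assume that $m$ and $n$ are polynomially related, that $\log^3 n\le k\le n^{1/2-\delta}$, and that $s\ge(1+\delta)r^*$; for $s\le r^*$ recovery is impossible.

The search recovers the hidden columns and their order with a pool of $m^{(1+o(1))r^*+O(1)}$ partial models, and fails with a pool of $m^{r^*-O(1)}$. Hence polynomial time suffices whenever $s\ge n^{\varepsilon}$, even with only $\log^3 n$ planted rows, far below the $\sqrt n$ barrier of other hidden submatrix problems. Every statistical query algorithm needs $m^{r^*-O(1)}$ queries. For $k=n^{\Omega(1)}$, a second algorithm attains the same exponent when each planted entry is corrupted with probability up to $1/2$.

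Finally, for $s=n^{o(1)}$ and $m\ge sn/k$, we exclude all polynomial-time algorithms under a partite planted clique conjecture at edge density $n^{-o(1)}$. This holds when the corruption probability is at least $n^{-o(1)}$, and also for uncorrupted data when $k=n^{o(1)}$.

## 1. INTRODUCTION

A biological process may involve a few genes out of thousands, and may be visible in only some of the tissues examined. Biclustering methods look for such local patterns in an expression matrix. The basic question about any of them is how small a pattern can be found in a reasonable amount of time.

For patterns defined by elevated values this question has been studied in depth. The prototype is a $k$-clique hidden in a random $n$-vertex graph of density $1/2$, for which the known efficient algorithms need $k=\Omega(\sqrt n)$ [1]. In [8] this barrier is proved for statistical query algorithms, in the bipartite setting. In [12], [6] and [5] it is transferred by reductions to submatrices with an elevated mean.

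The OPSM model of [3] defines a pattern by order alone: a set of genes ranks a set of tissues in the same way. That paper proves the worst-case problem NP-hard, introduces a planted model, and designs a heuristic that grows the hidden order inward from its two ends. The evidence for the heuristic is experimental. Its mathematical analysis is listed as future work, and a model with corrupted entries is sketched.

Later work on OPSMs includes integer programming methods [14] and approximation algorithms for a deletion variant [9]. These do not address recovery in the planted model, and we know of no earlier guarantee for it. Among statistical studies, [11] recovers a column order from a noisy monotone matrix, while [2] and [13] learn mixtures of rankings of all the items. The closest is [10], which finds statistical and low-degree thresholds for a ranked subset hidden in one directed graph. There, too, the efficient algorithms stop at a square-root barrier.

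In this work we show that hidden OPSMs behave differently. In a planted row, the first few columns of a hidden order of length $s$ all lie within about $1/s$ of the bottom of the row. Each such column, once guessed, filters out all but roughly a $1/s$ fraction of the irrelevant rows. Guessing part of a hidden set is a familiar device [1], but for cliques it gains only a constant factor per guess. We prove that the heuristic of [3] realizes the larger gain, and that no statistical query algorithm has a better leading exponent.

## 2. GOAL OF THE PAPER

We consider an $n$-by-$m$ matrix in which each row is planted with probability $p$. Planted rows agree on the order of $s$ hidden columns, except that each entry is exempted with probability $\alpha$. The case $\alpha=0$ is the *strict* model. The task is to recover the hidden columns, in their order, exactly. Our algorithms are given $s$, but not $p$ or $\alpha$.

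Write $k=np$ and
$$r^*=\frac{\log(n/k^2)}{\log s}.$$
Informally, $r^*$ is the number of columns that must be guessed before the $k$ planted rows stand out from the fluctuations of the rest. Unless stated otherwise we fix $\delta>0$, let $n\to\infty$, and assume
$$m=n^{\Theta(1)},\qquad \log^3 n\le k\le n^{1/2-\delta},\qquad (1+\delta)r^*\le s\le m. \tag{1}$$
It follows that $r^*=\Theta(\log n/\log s)$ and $s=\Omega(\log n/\log\log n)$. Logarithms are natural, and implied constants may depend on those in (1). We write $(m)_j=m(m-1)\cdots(m-j+1)$, and "w.h.p." means with probability tending to 1.

Under (1) we prove the following.

1. In the strict model the algorithm of [3] succeeds w.h.p. with pool size $m^{(1+o(1))r^*+O(1)}$, and fails w.h.p. with pool size $m^{r^*-O(1)}$ (Theorems 5.2 and 5.3).
2. Statistical query algorithms need $m^{r^*-O(1)}$ queries, for every $\alpha$ (Theorem 4.1).
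3. If $\alpha=0$, or if $\alpha\le1/2$ and $k=n^{\Omega(1)}$, a simple counting algorithm succeeds in time $m^{(1+o(1))r^*+O(1)}$. It can be run with statistical queries (Section 6).
4. Let $s=n^{o(1)}$ and $m\ge sn/k$. Suppose that $n^{-o(1)}\le\alpha\le1/2$, or that $\alpha=0$ and $k=n^{o(1)}$. Then no polynomial-time algorithm succeeds, assuming the sparse partite planted clique conjecture of Section 4.3 (Corollary 4.5).

For example, take $m=n$, $k=n^{0.01}$ and a constant $\alpha\in(0,1/2]$. The problem is solvable in polynomial time if $s=n^{\Omega(1)}$. Under the conjecture, it is not if $s=n^{o(1)}$.

### 2.1 Organization

Section 3 defines the model. Section 4 proves the lower bounds. Section 5 analyzes the algorithm of [3], and Section 6 treats corrupted data. Section 7 discusses what remains open. A tail estimate is deferred to Appendix I.

## 3. THE STOCHASTIC MODEL

The data are generated as in Sections 4 and 7 of [3].

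1. Choose a uniformly random sequence $\tau=(t_1,\dots,t_s)$ of distinct columns. These form the set $T$ of *true* columns. The others are *foreign*.
2. Fill the matrix with independent uniform values from $[0,1]$.
3. Put each row in the planted set $G$ independently with probability $p$.
4. In each planted row, independently, form $J\subseteq T$ by keeping each true column with probability $1-\alpha$. Rearrange the values in $J$ so that they increase along $\tau$.
5. Replace each value by its rank within its row, obtaining the matrix $D$.

The set of values in a row is independent of the ranks, so an algorithm can restore values with the correct distribution by sampling. We use ranks or values as convenient. Let $P_0,E_0$ refer to an unplanted row and $P_1,E_1$ to a planted row. Given $J$, a planted row $x$ has density $|J|!\,\mathbf 1[x_J\text{ is increasing}]$.

**LEMMA 3.1.** *Observe the values, or the ranks, in a set of columns containing $j$ true columns. The likelihood ratio of $P_1$ to $P_0$ for this observation is at most $s^j$.*

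PROOF. Given $J$, the ratio is $|J|!$ times the conditional $P_0$-probability that $x_J$ is increasing. Suppose $j'\le j$ members of $J$ are observed. The others must be in the right relative order, which has conditional probability $1/(|J|-j')!$. Finally $|J|!/(|J|-j')!\le s^j$. ∎

The lower bound on $s$ in (1) is nearly necessary. A planted row has density at most $s!$. So, given $\tau$, the $\chi^2$-divergence of $D$ from a purely random matrix is at most $(1+p^2s!)^n-1$. If $k\le n^{1/2-\delta}$ and $s\le r^*$, then $np^2s!=s!/s^{r^*}\to0$, and $D$ is asymptotically independent of $\tau$.

## 4. LOWER BOUNDS

### 4.1 Statistical Queries

A statistical query algorithm sees the data through the oracle VSTAT$(n)$ of [8]. It submits a function $h$ from rows to $[0,1]$. If $h$ has mean $\mu'$ on a random row, the oracle returns any number within $\max\{1/n,\sqrt{\mu'(1-\mu')/n}\}$ of $\mu'$. This models an average over $n$ rows. We use the average correlation method of [8].

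**THEOREM 4.1.** *Assume (1). For every $\alpha$, a statistical query algorithm that finds $\tau$ with probability at least $1/2$ makes at least $m^{r^*-O(1)}$ queries.*

PROOF. There is nothing to prove if $r^*=O(1)$, so assume that $s^3\le m/2$ and $r=\lfloor r^*\rfloor-1\ge0$. Let $f_\tau$ be the density of a planted row. Lemma 3.1 gives $\langle f_\tau,f_{\tau'}\rangle\le s^{|T\cap T'|}$. For fixed $\tau$ and random $\tau'$, the probability that $|T\cap T'|=j$ is at most $(s^2/m)^j$.

Let a query $h$ have mean $\mu$ and variance $\sigma^2\le\mu(1-\mu)$ under $P_0$. Its true mean is $\mu'=\mu+p\langle h-\mu,f_\tau-1\rangle$. If $d=|\mu'-\mu|\le\sigma/\sqrt{2n}$, then $d^2\le(\mu'(1-\mu')+d)/2n$, so $\mu$ is a legal answer.

Suppose that $\mu'-\mu>\sigma/\sqrt{2n}$ for a fraction $\beta>0$ of the sequences $\tau$, and let $\bar f$ be the average of their densities. By Cauchy–Schwarz,
$$\frac1{2np^2}<\|\bar f-1\|^2\le\|\bar f\|^2\le s^r+\frac1\beta\sum_{j>r}\Big(\frac{s^3}{m}\Big)^j .$$
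Since $np^2s^r\le 1/s\le1/4$, we get $\beta\le2(s^3/m)^{r+1}$. Negative deviations are bounded in the same way.

Let the oracle answer $\mu$ whenever this is legal. Then $Q$ queries receive answers that do not depend on $\tau$, except with probability $4Q(s^3/m)^{r+1}$. The success probability is at most this quantity plus $1/m$. As $s^{3(r+1)}\le n^3=m^{O(1)}$, the theorem follows. ∎

### 4.2 A Reduction from Planted Bicliques

We start from the following problem, with a density parameter $q$.

**Instance:** A 0-1 matrix with $n$ rows and $s$ blocks of $w$ columns, where $sw\le m$. One column of each block is hidden, and each row is marked independently with probability $p$. Entries in a marked row and a hidden column equal 1. The other entries are independent and equal 1 with probability $q$.

**Question:** Which columns are hidden?

**THEOREM 4.2.** *Assume (1) and one of the following, where $C$ is a sufficiently large constant:*

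*(a) $\alpha=0$ and $q=o(1/(ks^2))$;*

*(b) $0<\alpha\le1/2$, the number $\lambda=\log\big((s\log n)/\alpha\big)$ is at most $\log n$, and $q\le\exp(-C\sqrt{\lambda\log n})$.*

*Then a randomized polynomial-time map takes the instance to a matrix $D$, and its hidden columns to a sequence $\tau$, such that $(D,\tau)$ is within $o(1)$ of the stochastic model in total variation.*

The map can treat entries only one at a time, whereas sorted values are dependent. The next two lemmas produce order constraints from mixtures of product functions. The first uses the usual decomposition of a comparison by the first differing bit.

**LEMMA 4.3.** *For $V>0$ there are random functions $u,v$ from $\nu$-bit integers to $[1/2,\,1+2\nu^2V]$ with*
$$E[u(X)v(Y)]=1+V\,\mathbf 1[X<Y]\qquad\text{for all }X,Y.$$

PROOF. For binary strings $\sigma$ of length less than $\nu$, take independent mean-zero variables $\xi_\sigma$ with the two values $-1/(2\nu)$ and $2\nu V$. Each has variance $V$. Put
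$$u(X)=1+\sum_{\sigma0\text{ a prefix of }X}\xi_\sigma,\qquad v(Y)=1+\sum_{\sigma1\text{ a prefix of }Y}\xi_\sigma .$$
The sums share exactly one variable if $X<Y$, and none otherwise. ∎

**LEMMA 4.4.** *Let $\Phi:\{0,1\}^d\to[1,W]$ and $V\ge8dW$, where $d\ge1$. There are coefficients $c_b\in[0,1]$ with*
$$\Phi(z)=\sum_{b\in\{0,1\}^d}c_b\prod_{e=1}^d\big(1+V\,\mathbf 1[z_e=b_e]\big).$$

PROOF. The matrix of this linear system is $V^d(\mathrm{Id}+A)$, where $A$ is nonnegative with row sums $(1+2/V)^d-1\le4d/V\le1/(2W)$. Hence $(\mathrm{Id}+A)^{-1}$ is within $1/W$ of the identity in the $\ell_\infty$ operator norm. So $V^dc_b$ is within 1 of $\Phi(b)$. ∎

PROOF OF THEOREM 4.2. Identify $T$ with $\{1,\dots,s\}$, and let $f$ be the law of the true entries of a planted row. We will construct an efficiently samplable random tuple $(g_1,\dots,g_s)$ of densities on $[0,1]$, each bounded by $1/q$, such that the mixture $E\prod_jg_j(x_j)$ is within $o(1/k)$ of $f$.

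*The reduction.* For each row draw a new tuple. In block $j$, replace each 1 by an independent sample from $g_j$, and each 0 by an independent sample from $(1-qg_j)/(1-q)$. (Entrywise maps of this kind are standard [12, 5].) Add uniform columns to reach $m$, permute the columns at random, and take ranks.

Whatever the tuple, a bit equal to 1 with probability $q$ becomes exactly uniform. The hidden entries of a marked row follow the mixture. The total error is therefore $np\cdot o(1/k)=o(1)$. All our densities are step functions with polynomially many steps, so finite precision suffices.

*The tuple in case (a).* Cut $[0,1]$ into $B=\min\{\lfloor1/q\rfloor,ns^2\}$ equal cells. Draw $x$ from $f$, and let $g_j$ be uniform on the cell of $x_j$. If these cells are distinct, then $\prod_j g_j$ is the conditional law of $x$ given the cells. They fail to be distinct with probability at most $s^2/B=o(1/k)$.

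*The tuple in case (b).* Here many planted rows may have two values in one cell, and their order must be reproduced. Put $t=\lceil\sqrt{(\log n)/\lambda}\,\rceil$. Let $B$ and $2^\nu$ be the least powers of two with $B\ge s^2n^{2/t}$ and $2^\nu\ge s^2n^2$. Use $B$ equal cells, and write $X_j=\lfloor2^\nu x_j\rfloor$.

Draw $(J,x)$ as in a planted row. Call $j\in J$ a *leader* if it is the first member of $J$ whose value lies in its cell. Let $H$ be the set of leaders and $I=J\setminus H$. Record only $H$ and the cells $C_j$ of the leaders.

Call the draw *good* if $|I|\le t$ and the $X_j$, $j\in J$, are distinct. Before sorting, each value lands in an occupied cell with conditional probability at most $s/B$. So the draw is good except with probability at most $(s^2/B)^t+s^22^{-\nu}\le2/n^2$. It suffices to represent exactly the law of $x$ given the record and goodness.

For a position $j\notin H$ after the first leader, let $C_j$ be the cell of the last leader before $j$. The conditional density is proportional to
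$$\prod_{j\in H}\mathbf 1[x_j\in C_j]\cdot\sum_{|I|\le t}W_I\,\chi_I(x), \tag{2}$$
where $I$ ranges over sets of such positions,
$$W_I=\Big(\frac{1-\alpha}{\alpha}\Big)^{|I|}\frac{(|H|+|I|)!}{|H|!},\qquad \chi_I(x)=\prod_{j\in I}\mathbf 1[x_j\in C_j]\,\mathbf 1[X_{j^-}<X_j],$$
and $j^-$ is the predecessor of $j$ in $H\cup I$.

The term $I=\emptyset$ equals 1. If it is the only term, (2) is already a product of densities bounded by $B$, up to normalization. Otherwise there are $M\le s^t$ further terms, and the sum in (2) is the average of $1+MW_I\chi_I$ over nonempty $I$.

Each of these functions takes values in $[1,W]$, where $W=1+(s^2/\alpha)^t$, and depends on $2|I|$ indicators. Apply Lemma 4.4 with $V=16tW$. A factor coming from a cell indicator depends on one coordinate. A factor coming from a comparison, or from its negation, is the expectation of a product by Lemma 4.3. (Use $\nu+1$ bits, and write $X\ge Y$ as $Y<X+1$.) Use independent randomness for different factors. Then (2) becomes
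$$E_\omega\Big[a_\omega\prod_{j\in H}\mathbf 1[x_j\in C_j]\prod_{j=1}^sh^\omega_j(x_j)\Big],\qquad 0\le a_\omega\le4^t,$$
where $\omega$ consists of a uniform $I$, a uniform $b$ and the variables $\xi$. A coordinate occurs in at most three indicators. Hence $1/8\le h_j^\omega\le e^{O(t\lambda)}$, and all but at most $2t$ of these functions are identically 1.

Let $Z_\omega$ be the integral of the bracket. Draw $\omega$ with its probability reweighted in proportion to $Z_\omega$, and normalize the factor of each coordinate to a density $g_j$. The resulting mixture is exactly the normalization of (2). Moreover,
$$g_j\le Be^{O(t\lambda)}=\exp\big(O(\sqrt{\lambda\log n})\big)\le1/q.$$
Finally, $EZ_\omega\ge B^{-|H|}$ and $Z_\omega\le B^{-|H|}e^{O(t^2\lambda)}$. Since $t^2\lambda\le4\log n$, rejection sampling draws $\omega$ in polynomially many trials, with negligible probability of failure. ∎

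### 4.3 Consequences

**CONJECTURE (sparse partite planted clique).** *Fix $\varepsilon>0$, and let $N^\varepsilon\le K\le N^{1/2-\varepsilon}$ and $q=N^{-o(1)}\le 1/2$. Divide the vertices of a random graph $\mathcal G(N,q)$ into $K$ known equal parts, and plant a clique on one random vertex of each part. No randomized polynomial-time algorithm finds the clique with probability bounded away from zero.*

Brennan and Bresler [4] state the partite conjecture, in its detection form, at density $1/2$. Lowering the density can only make the search easier, so this assumption is stronger than its counterpart at density $1/2$.

**COROLLARY 4.5.** *Assume (1), $s=n^{o(1)}$ and $m\ge s/p$. Suppose that $n^{-o(1)}\le\alpha\le1/2$, or that $\alpha=0$ and $k=n^{o(1)}$. Under the conjecture, no randomized polynomial-time algorithm finds $\tau$ with probability bounded away from zero. If $s=O(\log n)$, the corresponding conjecture for a uniformly placed clique suffices.*

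PROOF. Take $w=\lfloor1/p\rfloor$, $K=\lceil kn^\delta\rceil$ and $N=Kw\sim n^{1+\delta}$. Then $K/\sqrt N=O(n^{-\delta/2})$. Choose $q=n^{-o(1)}$ small enough for Theorem 4.2 and at most $e^{-\sqrt{\log n}}$.

Use $s$ of the parts as blocks, and $n$ random distinct vertices from the other parts as rows. By [7], $n$ draws without replacement from a two-color urn of size $\Omega(N)$ are within $O(n/N)$ of independent draws in total variation. So, up to error $o(1)$, the rows are marked independently with probability $1/w$. Replacing each row by a fresh unmarked row with probability $1-pw$ lowers this to $p$.

By Theorem 4.2, an algorithm for $\tau$ now yields $s$ clique vertices. Since $Nq^s\to0$, their common neighbors are w.h.p. exactly the rest of the clique.

For a uniformly placed clique, choose $s$ disjoint random blocks of size $w$. Each contains exactly one clique vertex with joint probability $e^{-O(s)}$, and in that case the argument above applies. For $s=O(\log n)$ we repeat polynomially many times and check each output. ∎

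The same proof relates the strict model to a problem of density $1/2$. In a random 3-uniform hypergraph with a planted clique, guess $d$ clique vertices and intersect their link graphs. The result is a planted clique instance of density $2^{-d}$. For $m=n$, $k=\log^3n$ and $s=\lceil\log n\rceil$, some $d=O(\log\log n)$ satisfies both condition (a) and $Nq^s\to0$. A polynomial-time algorithm for these OPSMs would thus find hypergraph cliques of the size $K\le N^{1/2-\varepsilon}$ used above in time $N^{O(\log\log N)}$. Exhaustive search takes $N^{\Theta(\sqrt{\log N})}$.

## 5. THE PARTIAL MODEL ALGORITHM

Throughout this section $\alpha=0$ and (1) holds.

### 5.1 Partial Models and Their Scores

We recall the algorithm of [3]. A *partial model* of order $j$, where $2\le j\le s$, is a sequence $\theta=(c_1,\dots,c_j)$ of distinct columns. Its *lower part* $c_1,\dots,c_a$, with $a=\lceil j/2\rceil$, is a guess at the beginning of $\tau$. The remaining *upper part* is a guess at the end. Let $\tau_j$ be the correct partial model.

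If a row is increasing along $\theta$, its *gap* $g$ is the number of ranks strictly between those of $c_a$ and $c_{a+1}$. For such a row put
$$L_\theta=(s)_j\binom{g}{s-j}\Big/\binom{m-j}{s-j}\ \le\ s^j\Big(\frac g{m-j}\Big)^{s-j}, \tag{3}$$
and put $L_\theta=0$ for other rows. This is the likelihood ratio $A_i/B_i$ of [3]. Its distribution under $P_0$ depends on $\theta$ only through $j$.

The *score* $p_\theta$ is the $x\in[0,1]$ maximizing the concave function $\sum_{\rm rows}\log(1-x+xL_\theta)$. Write
$$\psi_x(L)=\frac{xL}{1-x+xL},\qquad F_\theta(x)=\sum_{\rm rows}\psi_x(L_\theta)-nx .$$
Then $F_\theta(x)$ is $x(1-x)$ times the derivative of that function, and $F_\theta(x)=0$ is the implicit equation of [3]. For $0<x<1$, the inequality $F_\theta(x)>0$ implies $p_\theta>x$, and $F_\theta(x)<0$ implies $p_\theta<x$.

The algorithm scores all models of order 2 and keeps a *pool* of the best $\ell$. It extends each by one inner column in all possible ways, keeps the best $\ell$ extensions, and continues. At order $s$ it outputs the best model. Scores are compared exactly, and ties are broken by a fixed ordering of the models. The running time is $\ell\cdot m^{O(1)}$.

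The following estimates are proved in Appendix I.

**LEMMA 5.1.** *For models of order $j$:*

*(a) $P_0(L_\theta\ge s^je^{-y})\le\big(17y/(js)\big)^j$ for $y\ge j$;*

*(b) $P_1(L_{\tau_j}<s^je^{-y})\le3e^{-y/2}$ for $y\ge12j$.*

### 5.2 A Large Pool Succeeds

**THEOREM 5.2.** *There is $\ell_0=m^{(1+o(1))r^*+O(1)}$ such that for $\ell\ge\ell_0$ the algorithm outputs $\tau$ w.h.p. In particular, a pool of polynomial size suffices when $s=n^{\Omega(1)}$.*

PROOF. Let $r\ge2$ be the least integer with $np^2(se^{-12})^r\ge\log^3n$. By (1), $r=(1+o(1))r^*+O(1)$ and $r\le s$. A pool of size $m^r$ discards nothing up to order $r$.

Call $\theta\ne\tau_j$ a *rival* if it has order $j$ and $p_\theta\ge p_{\tau_j}$. We show that w.h.p. each order $j\ge r$ has at most $m^{o(r^*)+O(1)}$ rivals, and order $s$ has none. This proves the theorem. Put $R=\lceil20\log(nm)/\log s\rceil=O(r^*)$.

*Orders $r\le j\le R$.* Take $x=p/2$, $\psi=\psi_x$ and $\mu=E_1\psi(L_{\tau_j})$. We have $\psi(L)\ge\frac12\min\{1,xL\}$, so Lemma 5.1(b) gives
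$$\mu\ge\tfrac14\min\{1,\ xs^je^{-12j}\}. \tag{4}$$
Hence $\mu\ge2x$ and $nx\mu\ge\frac1{16}\log^3n$.

Let $\mu_0=E_0\psi(L_\theta)$, which is the same for all $\theta$ of order $j$. By concavity $\mu_0\le x$. Since $L_{\tau_j}$ is a likelihood ratio and $\psi(L)\le2xL$,
$$(1-x)\mu_0+x\mu=x,\qquad E_0\psi(L_\theta)^2\le2x\mu .$$
The first identity gives $EF_{\tau_j}(x)=nx(\mu-\mu_0)\ge nx\mu/2$.

Now let $\theta$ have $d\ge d_0=4+12R/\log s$ foreign columns, and put $\mu'=E_1\psi(L_\theta)$. The foreign columns appear in a uniformly random order, so $\mu'\le1/d!$. Lemma 3.1 gives $\mu'\le s^{j-d}\mu_0\le xs^{j-d}$. Comparing with (4), $\mu'\le\mu/4$. Thus
$$EF_\theta(x)\le n\big((1-x)\mu_0+2x\mu'-x\big)\le-nx\mu/2 .$$

For both $\tau_j$ and $\theta$, the summands lie in $[0,1]$ and have second moment at most $4x\mu$. By Bernstein's inequality, $F$ has the sign of its mean except with probability $\exp(-\Omega(\log^3n))$. There are only $\exp(O(\log^2n))$ models of order at most $R$.

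So w.h.p. $p_{\tau_j}>p/2$, and every rival has fewer than $d_0$ foreign columns. The number of such models is at most $(2s)^Rm^{d_0}=m^{o(r^*)+O(1)}$.

*Orders $j>R$.* Now $s^j\ge(nm)^{20}$. Many models have almost the same score, so a finer comparison is needed. Call a model *nearly true* if it has at most one foreign column and lists its true columns in the correct order. Call an unplanted row *active* for $\theta$ if $L_\theta\ge s^{-3j}$. By Lemma 5.1(a), this has probability at most
$$\pi_j=\big((68\log s)/s\big)^j\le s^{-j/2}.$$
The following hold w.h.p., simultaneously for all $j>R$.

1. We have $|G|\ge k/2$, and at most $2n/3$ rows put $t_1$ below $t_s$. This follows from Chernoff bounds.

2. Every planted row has $L_{\tau_j}\ge s^{j/2}$. By Lemma 5.1(b), the failure probability is at most $\sum_{j>R}3ns^{-j/4}$.

3. Every model has fewer than $z=\lceil8\log m/\log s\rceil$ active rows. At order $j$ the failure probability is at most $m^j(n\pi_j)^z\le m^js^{-jz/4}\le m^{-j}$.

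4. Any two foreign columns appear in a given order in at most $0.6|G|$ planted rows. This is a union of $m^2$ Chernoff bounds.

5. For each foreign column $c$, some planted row has at most $s/(10\log s)$ true columns, and at most $m/10$ columns in all, above $c$. The same holds with "below". Indeed, the number $h$ of true columns above $c$ is uniform on $\{0,\dots,s\}$. Given $h$, the expected number of columns above $c$ is less than $(h+1)(m+1)/(s+2)$. By Markov's inequality each planted row qualifies with probability $\Omega(1/\log s)$, and $|G|/\log s=\Omega(\log^2n)$.

6. At most $m^{O(1)}$ nearly true models have an active row. There are at most $sm(2es/j)^j$ nearly true models of order $j$. The expected number with an active row is therefore at most $nsm\big((136e\log s)/j\big)^j\le nsm\cdot s^{136}$, because $(A/j)^j\le e^{A/e}$. Sum over $j$ and apply Markov's inequality.

Assume these events, and let $x=p_{\tau_j}$. Events 1 and 2 give $F_{\tau_j}(1/n)>0$, and event 1 gives $F_{\tau_j}<0$ on $(2/3,1)$. So $1/n<x\le2/3$, and $\psi=\psi_x$ satisfies $\psi(L)\le2L$ and $1-\psi(L)\le n/L$.

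A rival $\theta$ has $F_\theta(x)\ge0=F_{\tau_j}(x)$. Therefore
$$\sum_{\rm rows}\psi(L_\theta)\ \ge\ \sum_{G}\psi(L_{\tau_j})\ \ge\ |G|-n^2s^{-j/2}=|G|-o(1). \tag{5}$$
Inactive unplanted rows contribute at most $2ns^{-3j}$ to the left side. Active rows contribute less than $z=O(\log n)$. Hence more than $0.6|G|$ planted rows are increasing along $\theta$, and by event 4, $\theta$ is nearly true.

By event 6, it remains to show that for $j<s$ every rival has an active row. Suppose $\theta$ has none. Then (5) forces $\psi(L_\theta)\ge1-o(1)$, and so $L_\theta\ge1/4$, in every planted row.

Suppose first that $\theta$ has a foreign column $c$, say in its lower part; the other case is symmetric. In the row supplied by event 5, the $\lfloor j/2\rfloor$ columns of the upper part are true and lie above $c$. So $j\le s/(5\log s)+1$. The gap in this row is at most $m/10$. Now (3) gives $L_\theta\le se^{s/5}5^{-s/2}\to0$, a contradiction.

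Thus $\theta$ is a subsequence of $\tau$ other than $\tau_j$. In every planted row its gap is strictly smaller than that of $\tau_j$. Write $L=L_{\tau_j}$ and $L'=L_\theta$ for such a row. By (3), $L'\le(1-1/m)L$. As $1\le L\le s^j$,
$$\psi(L)-\psi(L')=\frac{x(1-x)(L-L')}{(1-x+xL)(1-x+xL')}\ge\frac1{3nms^j}>2ns^{-3j}.$$
The inactive rows cannot make up this loss, which contradicts the first inequality of (5).

*Complete models.* At order $s$, a model supported by $S$ rows has score
$$\max\Big\{0,\ \frac{S\,s!/n-1}{s!-1}\Big\}.$$
We have shown that $p_\tau>0$. So it suffices to prove that $\tau$ has strictly the largest support.

W.h.p. every $\theta\ne\tau$ is supported by at most $0.6|G|$ planted rows. If $\theta$ is not nearly true, this follows from event 4. Otherwise its foreign column must fall in a prescribed interval, made of at most two adjacent spaces among the $s+1$ determined by the true columns. This has probability at most $2/(s+1)$ per row, and there are only $O(ms)$ choices of column and interval.

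If $s>R$, event 3 shows that fewer than $z$ unplanted rows support any model, and we are done. If $s\le R$, then given $G$ the unplanted support of each model is binomial with parameters $n-|G|$ and $1/s!$. It deviates from its mean by $k/20$ or more with probability at most
$$2\exp\big(-\Omega(\min\{k,\ np^2s!\})\big)=\exp(-\Omega(\log^3n)),$$
since $s\ge r$. A union bound over the $m^s=\exp(O(\log^2n))$ models shows that these deviations cannot offset the margin $0.4|G|\ge k/5$. ∎

### 5.3 A Small Pool Fails

**THEOREM 5.3.** *There is a constant $C$ such that for $1\le\ell\le m^{r^*-C}$ the algorithm w.h.p. does not output $\tau$.*

PROOF. The hypothesis implies $r^*\ge C$, so $s\le m^{1/3}$ if $C$ is large. Let $j\ge2$ be the least order with $(m)_j>\ell$. Then $j\le r^*-2$, and the algorithm scores every model of order $j$.

Let $U$ be the set of true columns outside $\tau_{j+1}$. Let $D'$ consist of the columns of $D$ outside $U$, and call a model *clean* if it avoids $U$. Scores of clean models depend only on $D'$. Given $U$, the model $\tau_{j+1}$ is uniform among the clean models of its order.

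Given also $\tau_{j+1}$, Lemma 3.1 bounds the $\chi^2$-divergence of $D'$ from its unplanted law by $(1+p^2s^{j+1})^n-1=O(1/s)$. So, up to error $o(1)$, we may treat $\tau_{j+1}$ and $D'$ as independent given $U$.

At most $M=\lceil(js/m)(m)_j\rceil$ models of order $j$ are not clean. Rank the clean ones by score. Those of rank at most $\ell-M$ enter the pool, and those of rank above $\ell$ do not. Hence $\tau_{j+1}$ can enter the next pool only in one of two ways:

- its parent has rank in $(\ell-M,\ell]$; or
- it is among the best $\ell$ clean extensions of the models of rank at most $\ell-M$.

This confines $\tau_{j+1}$ to a set determined by $(U,D')$, of size at most $Mm+\ell=o\big((m)_{j+1}\big)$. There are $(1-o(1))(m)_{j+1}$ clean models of order $j+1$. So $\tau_{j+1}$ is lost w.h.p. ∎

## 6. AN ALGORITHM FOR CORRUPTED DATA

Our second algorithm guesses $r$ columns at the low end of the order and then tests pairs of columns. Its guarantee does not require (1).

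We work with values, and set $\eta=16(r+2)/s$. A *seed* is a sequence $(c_1,\dots,c_r)$ of distinct columns. A row $x$ *passes* the seed if $x_{c_1}<\dots<x_{c_r}\le\eta$; for $r=0$ all rows pass.

A *test* consists of a seed and two further columns $a,b$. Each row casts a vote in $\{-1,0,1\}$, and rows that do not pass vote 0. If $N$ votes are nonzero, the test *accepts* when their sum exceeds $\sqrt{2N(r+3)\log m}$.

1. Run all tests. A passing row votes $+1$ if $(x_b-x_a)\bmod1<1/2$, and $-1$ otherwise. Let $\hat T$ be the set of columns that occur as $a$ or $b$ in an accepting test.
2. Run all tests on columns of $\hat T$. A passing row votes $\operatorname{sign}(x_b-x_a)$ if no other column of $\hat T$ has its value between $x_a$ and $x_b$, and 0 otherwise. Draw an arc $a\to b$ for each accepting test, and output a topological order of $\hat T$.

**THEOREM 6.1.** *There is an absolute constant $C$ such that, if $\alpha\le1/2$, $0\le r\le s-2$ and*
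$$(1-\alpha)^{2r}\min\Big\{k,\ \frac{k^2}{n}\Big(\frac s{44}\Big)^r\Big\}\ge C(r+1)\log m,$$
*then the algorithm outputs $\tau$ with probability $1-O(1/m)$. It runs at most $2m^{r+2}$ tests.*

PROOF. Suppose the expected vote in a test is at most 0. Conditioning on which votes are nonzero, Hoeffding's inequality bounds the acceptance probability by $m^{-r-3}$. So with probability $1-O(1/m)$ no such test accepts. We analyze the second round with $T$ in place of $\hat T$.

In the first round, if $a$ or $b$ is foreign, then $(x_b-x_a)\bmod1$ is uniform and independent of the seed entries. The expected vote is 0, and hence $\hat T\subseteq T$.

In the second round, condition on $J$, taking $J=\emptyset$ for an unplanted row. Unless both $a$ and $b$ lie in $J$, exchanging their values in a voting row preserves the density and reverses the vote. If both lie in $J$, the vote never contradicts $\tau$. So all arcs agree with $\tau$.

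It remains to show that both rounds accept $a=t_i$, $b=t_{i+1}$, for each $i$. Take as seed the first $r$ of the other true columns. Let $A$ be the event that a row is planted and that $J$ contains the seed, $a$ and $b$. It has probability $p(1-\alpha)^{r+2}$.

Given $A$, the size $|J|$ stochastically dominates a binomial variable with parameters $s$ and $1/2$. The last seed entry therefore has mean at most $(r+2)E\big[1/(|J|+1)\mid A\big]\le2(r+2)/s$. By Markov's inequality the row passes with probability at least $7/8$.

Consider the first round. Rows in which $a$ or $b$ is outside $J$ contribute 0 in expectation. If both are in $J$, then given $J$ and the other values, $(x_a,x_b)$ is a sorted pair of uniform points in some subinterval of $[0,1]$. Their distance is at least $1/2$ with probability at most $1/4$. So a passing row of this kind has expected vote at least $1/2$.

Consider the second round. Given $J\ni a,b$, no exempt true entry separates $x_a$ from $x_b$ with probability $|J|/s$. This has mean at least $1/2$ given $A$. So, given $A$, the row votes $+1$ with probability at least $3/8$.

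In both rounds, then, the expected vote is at least $\Delta=\frac38p(1-\alpha)^{r+2}$. A row passes with probability at most $p+\eta^r/r!\le v$, where $v=p+8(44/s)^r$. By Bernstein's inequality, the sum is at least $n\Delta/2$ and $N\le2nv$, except with probability $2\exp(-\Omega(n\Delta^2/v))$. The hypothesis makes $n\Delta^2/v$ a large multiple of $(r+3)\log m$. So all these tests accept with probability $1-O(1/m)$. ∎

Now assume (1), and either $\alpha=0$ or $k=n^{\Omega(1)}$. The hypothesis then holds for some $r=(1+o(1))r^*+O(1)\le s-2$, because $4^r=n^{o(1)}$. The running time is $m^{(1+o(1))r^*+O(1)}$.

Given $p$ and $\alpha$, each test can also be performed with two statistical queries, for the probabilities of the votes $+1$ and $-1$. Every seed passes with probability at most $v$, so the tolerance is at most $\max\{1/n,\sqrt{v/n}\}<\Delta/4$. We accept when the difference of the answers exceeds $\Delta/2$. Thus Theorem 4.1 has the correct leading exponent in these cases.

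Above the range (1), taking $r=0$ solves the problem with $2m^2$ tests once $k$ exceeds a constant multiple of $\sqrt{n\log m}$.

## 7. CONCLUDING REMARKS

In the range (1), the number $r^*$ governs the pool needed by the algorithm of [3], the statistical query complexity of the strict model, and the length below which recovery is impossible. This supports the decision in [3] to begin with the extreme columns. The results are asymptotic, and we have not optimized the additive constants in the exponents.

Two gaps remain in the hardness results. For the strict model with polynomially many planted rows, we have only the statistical query bound and Theorem 5.3. Our reduction for that range needs some corruption, which supplies the constant term in (2). It would also be desirable to start from planted clique in ordinary graphs of density $1/2$.

Finally, [3] suggests layered partial orders, in which several tissues represent one stage. A guessed column then filters rows according to the size of its layer. We expect the exponent to be determined by the sizes of the outermost layers, but have not proved this.

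## Appendix I: Tails of the Likelihood Ratio

We prove Lemma 5.1.

(a) If $j>s/2$, then $P_0(L_\theta>0)\le1/j!\le(2e/s)^j$, which suffices. So let $j\le s/2$, and put $u=m-j-g$. By (3), $L_\theta\le s^j\exp(-us/(2m))$. The event in question therefore requires $u\le U=2ym/s$.

An increasing vector of $j$ ranks is determined by its $j$ spacings other than the gap, and these sum to $u$. Hence at most $\binom{\lfloor U\rfloor+j}{j}$ vectors qualify. Each has probability $1/(m)_j\le(2/m)^j$. Since $U+j\le3ym/s$, the total is at most $\big(6ey/(js)\big)^j$, and $6e<17$.

(b) Split the event according to the integer $i\ge0$ for which
$$s^je^{-y-i-1}\le L_{\tau_j}<s^je^{-y-i}.$$
Since $L_{\tau_j}$ is the likelihood ratio, part (a) bounds the $P_1$-probability of this piece by
$$e^{-(y+i)}\Big(\frac{17(y+i+1)}j\Big)^j\le e^{-(y+i)/2}.$$
Here we used $j\ge2$ and $17(\zeta+\frac12)\le e^{\zeta/2}$ for $\zeta=(y+i)/j\ge12$. Summing over $i$ gives at most $3e^{-y/2}$. ∎
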